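# Classical block codes, quantum codes, and degradability: comparing channels without an ancilla

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that one finite-dimensional quantum channel is at least as good as another for every classical code of every block length, with arbitrary priors and mixed codewords allowed, but with no ancilla. We prove that it is then at least as good for every quantum code on which the second channel beats the measure-and-prepare fidelity. If the second channel is classical-to-quantum with pure outputs, the hypothesis is equivalent to degradability into that channel or into its transpose. This extends the Pusey–Barrett–Rudolph theorem to hidden states that are themselves quantum. The hypothesis is equivalent to degradability in two further cases: when both channels have real outputs and those of the second are qubits, and when the second can transmit $d$-dimensional systems with fidelity $d^{-o(1)}$. When the first channel is classical, we obtain a sharp, dimension-free Pusey–Barrett–Rudolph inequality for mixed states.

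## 1 Introduction

A classical channel is degradable into another if and only if, for every encoding, it gives the receiver at least the same probability of guessing the message. This is a form of Blackwell's theorem [1]. Buscemi [2] showed that, for quantum channels, the same comparison characterizes a weaker kind of post-processing, called a statistical morphism. Such a morphism need not extend even to a positive trace-preserving map [3]. To obtain a degrading channel, Ref. [2] assumes either that the second channel has commuting outputs, or that an ancilla with a tomographically complete set of states is supplied. Earlier quantum versions of Blackwell's theorem also use an ancilla [4, 5, 6].

In communication, however, channels are used many times and no ancilla is given. The purpose of this paper is to find out what follows if $\mathcal N$ is at least as good as $\mathcal N'$ *for every classical block code*. For classical channels this says nothing more than the one-shot comparison. For quantum channels we prove the following.

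1. **Quantum codes.** For arbitrary finite-dimensional channels, if an encoding of a $d$-dimensional system achieves entanglement fidelity $F>1/d$ over $\mathcal N'$, then it achieves at least $F$ over $\mathcal N$ (Theorem 5).
2. **Pure outputs.** If $\mathcal N$ and $\mathcal N'$ have classical input and $\mathcal N'$ has pure outputs, then $\mathcal N$ is degradable into $\mathcal N'$ or into its transpose. The converse also holds (Theorem 2).
3. **Mixed outputs.** The comparison is equivalent to degradability if $\mathcal N'$ has real qubit outputs and $\mathcal N$ has real outputs of any dimension (Theorem 3). The same holds, for arbitrary $\mathcal N$, if $\mathcal N'$ transmits $d$-dimensional systems with fidelity $d^{-o(1)}$ (Corollary 1). Some channels of zero quantum capacity do so.
4. **Classical hidden variables.** If $\mathcal N$ is classical, its output gives an unbiased estimate of the output $\tau$ of $\mathcal N'$ with mean squared Hilbert–Schmidt error at most $1-\operatorname{Tr}\tau^2$ (Theorem 4).

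The theorem of Pusey, Barrett, and Rudolph (PBR) [7], for finite sets of hidden variables, is the case of item 2 in which $\mathcal N$ is classical. It is also the case of item 4 in which $\tau$ is pure.

We do not characterize the comparison for all pairs of channels. Removing the purity assumption from item 2 would settle the problem of tensor-stable positive maps [8], as explained in Remark 2.

The main tool is a guessing game in which the receiver measures the interference between two random bases. Its value controls the fully quantum conditional min-entropy, up to a factor logarithmic in the dimensions. Tensor powers then remove this factor.

Section 2 fixes the notation and reviews earlier work. Section 3 proves the inequality on which the paper rests. Section 4 treats channels with classical input, and Section 5 treats fully quantum channels. Section 6 lists what is left open. Finite block lengths are discussed in Appendix A.

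## 2 Notations and definitions

All alphabets and all dimensions are finite.

- Quantum systems are denoted by $A,Q,R,S$, their dimensions by $d_A,d_Q,\dots$, and their operator algebras by $\mathsf L(A),\mathsf L(Q),\dots$. Schatten norms are $\|\cdot\|_p$, and $\|\cdot\|$ is the operator norm.
- A **channel** is a completely positive trace-preserving map. Throughout, $\mathcal N:\mathsf L(Q)\to\mathsf L(R)$ and $\mathcal N':\mathsf L(Q)\to\mathsf L(S)$ are channels.
- A **cq-channel** is a family of states $\mathcal E=\{\sigma^x\}$, identified with the channel $\rho\mapsto\sum_x\langle x|\rho|x\rangle\sigma^x$.
- The **transposition** in a fixed basis is $T$. An operator on $AQ$ is written $X=\sum_{ij}|i\rangle\langle j|\otimes X_{ij}$. Its partial transpose on $A$ is $X^\Gamma$.
- For a map $\mathcal M:\mathsf L(Q)\to\mathsf L(A)$, we use the **pairing**
$$\langle X,\mathcal M\rangle=\sum_{ij}\langle i|\mathcal M(X_{ij})|j\rangle .$$
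It is multiplicative under tensor products.
- For Hermitian $C$ on $AR$, we have
$$\nu(C):=\inf\{\operatorname{Tr}Y:\ C\le \mathbb 1_A\otimes Y\}=\max_{\mathcal T}\langle C,\mathcal T\rangle, \tag{1}$$
where $\mathcal T$ runs over channels from $R$ to $A$. This is proved for states in Ref. [9], and it extends to Hermitian $C$ by adding a multiple of the identity. For a state, $\nu=2^{-H_{\min}(A|R)}\le d_A$, where $H_{\min}$ is the **conditional min-entropy**. The two expressions in (1) show that $\nu$ is multiplicative on positive operators.
- For a state $\sigma$ on $AR$, we also put
$$\bar\nu(\sigma):=\inf\{\operatorname{Tr}Y:\ \pm\sigma^\Gamma\le\mathbb 1_A\otimes Y\}.$$
The maps $B\mapsto\operatorname{Tr}[B]\mathbb 1\pm B^T$ are completely positive, so $Y=\sigma_R$ is feasible. Hence
$$\bar\nu(\sigma)\le1. \tag{2}$$

### 2.1 Degradable and less ambiguous channels

**Definition 1.** $\mathcal N$ is *degradable* into $\mathcal N'$ if $\mathcal N'=\mathcal T\circ\mathcal N$ for some channel $\mathcal T$.

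**Definition 2.** $\mathcal N$ is *less ambiguous* than $\mathcal N'$, written $\mathcal N\succeq\mathcal N'$, if every finite ensemble $\{q(u),\rho^u\}$ of input states satisfies
$$\max_{P}\sum_uq(u)\operatorname{Tr}[P^u\mathcal N(\rho^u)]\ \ge\ \max_{P'}\sum_uq(u)\operatorname{Tr}[P'^u\mathcal N'(\rho^u)],$$
where the maxima are over POVMs. We write $\mathcal N\succeq_\infty\mathcal N'$ if $\mathcal N^{\otimes n}\succeq\mathcal N'^{\otimes n}$ for every $n$.

The relation $\succeq$ is the min-entropy version of "less noisy" studied in Ref. [2]. The relation $\succeq_\infty$ is the comparison of classical block codes described above. Degradability implies $\succeq_\infty$. So does $\mathcal N'=T\circ\mathcal T\circ\mathcal N$, because all tensor powers of $T\circ\mathcal T$ are positive and trace-preserving.

The analogous regularization with the von Neumann entropy was introduced by Watanabe [10] and developed in Ref. [11]. It does not imply degradability, even when an ancilla is allowed (see, e.g., Ref. [12]). Without an ancilla, degradability is known to follow from $\succeq$ when $\mathcal N'$ has commuting outputs [2], and when both channels are pairs of qubit states [13]. There are also ancilla-free criteria for reversing a *given* channel or positive map [14, 15]. Here no map is given in advance.

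Guessing games in complementary bases have been related to the conditional collision entropy [16], which determines the optimal entanglement fidelity only approximately. Our proof combines the iterated Khintchine inequality of Haagerup and Pisier [17] with tensor powers. Aubrun and Müller-Hermes [18] used random tensors in a similar spirit to evaluate regularized norms.

## 3 Interference games and a fundamental inequality

We first express the comparison in terms of off-diagonal matrix elements.

**Lemma 1.** *Let $\mathcal N\succeq\mathcal N'$. Let $a_k,b_k$ be finitely many vectors of $S$ with $\sum_k|a_k\rangle\langle a_k|=\sum_k|b_k\rangle\langle b_k|=\mathbb 1$. Then, for all $Z_k\in\mathsf L(Q)$ and all $Y>0$ on $R$,*
$$\operatorname{Re}\sum_k\langle a_k|\mathcal N'(Z_k)|b_k\rangle\le2\operatorname{Tr}[Y]\,\max_k\big\|Y^{-1/2}\mathcal N(Z_k)Y^{-1/2}\big\|. \tag{3}$$

*Proof.* The inequality of Definition 2 remains true when the operators $q(u)\rho^u$ are replaced by arbitrary Hermitian operators $H_u$. Indeed, adding $t\mathbb 1$ to every $H_u$ adds $td_Q$ to both sides, and for large $t$ the result is a positive multiple of an ensemble.

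Take $u=(k,\omega)$ with $\omega\in\{1,\mathrm i,-1,-\mathrm i\}$, and set
$$H_u=\tfrac12(\bar\omega Z_k+\omega Z_k^\dagger),\qquad P'^u=\tfrac18|a_k+\omega b_k\rangle\langle a_k+\omega b_k|.$$
Since $\sum_\omega\omega=\sum_\omega\omega^2=0$, the operators $P'^u$ form a POVM, and
$$\sum_u\operatorname{Tr}[P'^u\mathcal N'(H_u)]=\tfrac12\operatorname{Re}\sum_k\langle a_k|\mathcal N'(Z_k)|b_k\rangle .$$
Let $\mu$ be the maximum in (3). Then $\mathcal N(H_u)\le\mu Y$ for every $u$. Hence every POVM on $R$ satisfies $\sum_u\operatorname{Tr}[P^u\mathcal N(H_u)]\le\mu\operatorname{Tr}Y$. ∎

We will choose the vectors at random and apply Lust-Piquard's noncommutative Khintchine inequality, with the constant of Buchholz [19]. It states that, for rectangular matrices $L_i$, independent uniform signs $\epsilon_i$, and an integer $p\ge1$,
$$\mathbb E\Big\|\sum_i\epsilon_iL_i\Big\|_{2p}^{2p}\le(2p-1)!!\,\max\Big\{\Big\|\sum_i|i\rangle\otimes L_i\Big\|_{2p}^{2p},\ \Big\|\sum_i\langle i|\otimes L_i\Big\|_{2p}^{2p}\Big\}. \tag{4}$$
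Note that $(2p-1)!!\le p^p$. The inequality also holds with independent uniform phases $\alpha_i$ in place of the signs. To see this, replace $\alpha_i$ by the equally distributed $\epsilon_i\alpha_i$ and condition on $\alpha$. The phases do not change the right-hand side.

**Lemma 2.** *Let $K$ be Hermitian on $AR$, with $\|K\|\le1$, $\|K^\Gamma\|\le1$ and $\operatorname{Tr}_AK^2\le\mathbb 1$. If $\alpha_i,\beta_j$ are independent uniform phases, then*
$$\mathbb E\Big\|\sum_{ij}\alpha_i\bar\beta_jK_{ij}\Big\|^{2p}\le4d_Ad_R\,p^{2p}.$$

*Proof.* Bound the operator norm by the $2p$-norm. Apply (4) first to $\alpha$ and then to $\beta$, replacing each maximum by a sum. This gives the bound
$$p^{2p}\big(\|K\|_{2p}^{2p}+\|K^\Gamma\|_{2p}^{2p}+\|K_{\rm c}\|_{2p}^{2p}+\|K_{\rm r}\|_{2p}^{2p}\big),$$
where $K_{\rm c}=\sum_{ij}|ij\rangle\otimes K_{ij}$ and $K_{\rm r}=\sum_{ij}\langle ij|\otimes K_{ij}$. Since $K_{ij}^\dagger=K_{ji}$, we have $K_{\rm c}^\dagger K_{\rm c}=K_{\rm r}K_{\rm r}^\dagger=\operatorname{Tr}_AK^2$. Thus all four matrices are contractions of rank at most $d_Ad_R$. ∎

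**Definition 3.** Let $C$ be Hermitian on $AR$. An operator $Y>0$ on $R$ *dominates* $C$ if

(a) $\pm C\le\mathbb 1\otimes Y$;

(b) $\pm C^\Gamma\le\mathbb 1\otimes Y$;

(c) $\operatorname{Tr}_A[C(\mathbb 1\otimes Y^{-1})C]\le Y$.

These are the three hypotheses of Lemma 2 for $K=(\mathbb 1\otimes Y^{-1/2})C(\mathbb 1\otimes Y^{-1/2})$. Each of them, separately, therefore passes from $(C,Y)$ to $(C^{\otimes n},Y^{\otimes n})$. Each of them also remains true when $Y$ is increased.

Put
$$\ell_n=4\big\lceil\ln(4d_A^{2n}d_R^n)\big\rceil,$$
so that $\ell_n^{1/n}\to1$.

**Proposition 1.** *Let $X$ be Hermitian on $AQ$, let $Y$ dominate $C=(\mathrm{id}\otimes\mathcal N)(X)$, and let $\mathcal D$ be a channel from $S$ to $A$. If $\mathcal N\succeq\mathcal N'$, then*
$$\langle X,\mathcal D\circ\mathcal N'\rangle\le\ell_1\operatorname{Tr}Y .$$
*If $\mathcal N\succeq_\infty\mathcal N'$, then*
$$\langle X,\mathcal D\circ\mathcal N'\rangle\le\operatorname{Tr}Y. \tag{5}$$

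*Proof.* Write $\mathcal M=\mathcal D\circ\mathcal N'$ and $d=d_A$. Post-processing cannot increase a guessing probability, so $\mathcal N\succeq\mathcal M$.

Draw independent uniform phases $\alpha_i,\beta_j$, and let $\zeta=e^{2\pi\mathrm i/d}$. For $k=1,\dots,d$, put $\alpha^k_i=\zeta^{ki}\alpha_i$ and $\beta_j^k=\zeta^{kj}\beta_j$, and define
$$a_k=\frac1{\sqrt d}\sum_i\alpha_i^k|i\rangle,\qquad b_k=\frac1{\sqrt d}\sum_j\beta_j^k|j\rangle,\qquad Z_k=\sum_{ij}\alpha_i^k\bar\beta_j^kX_{ij}.$$
Both $\{a_k\}$ and $\{b_k\}$ are orthonormal bases. So Lemma 1 applies to $\mathcal N\succeq\mathcal M$ for every value of the phases, and we take the expectation of (3).

For each $k$, the pair $(\alpha^k,\beta^k)$ has the same distribution as $(\alpha,\beta)$. On the left of (3) we therefore get
$$\mathbb E\sum_k\langle a_k|\mathcal M(Z_k)|b_k\rangle=\sum_{ijrs}\mathbb E[\bar\alpha_r\alpha_i\bar\beta_j\beta_s]\,\langle r|\mathcal M(X_{ij})|s\rangle=\langle X,\mathcal M\rangle .$$
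On the right, $Y^{-1/2}\mathcal N(Z_k)Y^{-1/2}=\sum_{ij}\alpha_i^k\bar\beta_j^kK_{ij}$, with $K$ as after Definition 3. Jensen's inequality and Lemma 2 give
$$\mathbb E\max_k\Big\|\sum_{ij}\alpha_i^k\bar\beta_j^kK_{ij}\Big\|\le\Big(\sum_k\mathbb E\Big\|\sum_{ij}\alpha_i^k\bar\beta_j^kK_{ij}\Big\|^{2p}\Big)^{1/2p}\le p\,(4d^2d_R)^{1/2p}.$$
For $p=\lceil\ln(4d^2d_R)\rceil$, this is at most $\sqrt e\,p$. Since $2\sqrt e<4$, the first claim follows.

For the second claim, apply the first to the $n$th tensor powers of all the objects. This gives $\langle X,\mathcal M\rangle^n\le\ell_n(\operatorname{Tr}Y)^n$ for every $n$, which implies (5). ∎

**Theorem 1.** *Let $\mathcal N\succeq_\infty\mathcal N'$. For any system $A$ and any state $\rho$ on $AQ$, the states $\sigma=(\mathrm{id}\otimes\mathcal N)(\rho)$ and $\tau=(\mathrm{id}\otimes\mathcal N')(\rho)$ satisfy*
$$\nu(\tau)\le\max\big\{\nu(\sigma),\ \bar\nu(\sigma),\ \sqrt{\nu(\sigma)}\big\}. \tag{6}$$

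*Proof.* Choose $Y_1,Y_2>0$ with $\sigma\le\mathbb 1\otimes Y_1$ and $\pm\sigma^\Gamma\le\mathbb 1\otimes Y_2$. Fix $n$, put $t=(\operatorname{Tr}Y_1)^{-n/2}$, and let
$$Y=(1+t)Y_1^{\otimes n}+Y_2^{\otimes n}+t^{-1}\sigma_R^{\otimes n}.$$
We claim that $Y$ dominates $C=\sigma^{\otimes n}$. Conditions (a) and (b) hold because $Y\ge Y_1^{\otimes n}$ and $Y\ge Y_2^{\otimes n}$.

For (c), note that $0\le C\le B$ with $B>0$ implies $C^{1/2}B^{-1}C^{1/2}\le\mathbb 1$, and hence $CB^{-1}C\le C$. Take $B=\mathbb 1\otimes Y_1^{\otimes n}$. Since $\mathbb 1\otimes Y\ge tB$,
$$\operatorname{Tr}_{A^n}[C(\mathbb 1\otimes Y^{-1})C]\le t^{-1}\operatorname{Tr}_{A^n}C=t^{-1}\sigma_R^{\otimes n}\le Y.$$

Now apply the first part of Proposition 1 to $\mathcal N^{\otimes n}\succeq\mathcal N'^{\otimes n}$. Use $X=\rho^{\otimes n}$ and the $n$th tensor power of a channel attaining $\nu(\tau)$ in (1). Taking infima over $Y_1$ and $Y_2$, we obtain
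$$\nu(\tau)^n\le\ell_n\big(\nu(\sigma)^n+\bar\nu(\sigma)^n+2\nu(\sigma)^{n/2}\big). \tag{7}$$
Take $n$th roots and let $n\to\infty$. ∎

**Remark 1.** The system $A$ appears in the conclusion but is never given to the receiver. The state $\rho$ is used only to write down a classical code with $4d_A^n$ messages. Inequality (7) needs the comparison only at block length $n$.

## 4 First degradability results: the semiclassical and classical cases

Let $\mathcal E=\{\sigma^x\}$ and $\mathcal E'=\{\tau^x\}$ be cq-channels on the same alphabet.

The relation $\succeq_\infty$ now has a second meaning. Regard $\sigma^x$ as a hidden state underlying the preparation of $\tau^x$, and suppose that independent preparations have product hidden states. Suppose also that every joint measurement on the visible systems is reproduced by some measurement on the hidden systems. No relation is required between the representations of different measurements. Any such model satisfies $\mathcal E\succeq_\infty\mathcal E'$. The models considered by PBR [7] are those in which $\mathcal E$ is classical.

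Fix a prior $q$. For a family $\phi=\{\phi^x\}$ of pure density operators on a system $A$, let
$$f(\mathcal E,\phi)=\max_{\mathcal T}\sum_xq(x)\operatorname{Tr}[\phi^x\,\mathcal T(\sigma^x)]$$
be the best average fidelity with which a channel can produce $\phi$ from $\mathcal E$. Write $\bar\phi$ for the transposed family.

**Theorem 2.** *If $\mathcal E\succeq_\infty\mathcal E'$, then, for every prior and every pure family $\phi$,*
$$\max\{f(\mathcal E,\phi),f(\mathcal E,\bar\phi)\}\ge f(\mathcal E',\phi)^2. \tag{8}$$
*Moreover, for any cq-channel $\mathcal E$ and any cq-channel $\mathcal E'$ with pure outputs, the following are equivalent:*

*(i) $\mathcal E\succeq_\infty\mathcal E'$;*

*(ii) there is a channel $\mathcal T$ such that either $\mathcal T(\sigma^x)=\tau^x$ for all $x$, or $\mathcal T(\sigma^x)=(\tau^x)^T$ for all $x$.*

*Proof.* Apply Theorem 1 to $\rho=\sum_xq(x)(\phi^x)^T\otimes|x\rangle\langle x|$. By (1), $\nu(\sigma)=f(\mathcal E,\phi)$ and $\nu(\tau)=f(\mathcal E',\phi)$. Here $\sigma^\Gamma\ge0$, so $\bar\nu(\sigma)=\nu(\sigma^\Gamma)=f(\mathcal E,\bar\phi)$. All these numbers are at most one, so (6) implies (8).

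Assume (i). Take $\phi^x=\tau^x$ and the uniform prior, so that the right-hand side of (8) equals one. Then some channel attains average fidelity one with $\phi$ or with $\bar\phi$, which is (ii). The converse was noted after Definition 2. ∎

Thus independent hidden systems that reproduce all the statistics of a family of pure states must contain those states, or their transposes, in a physically extractable form.

Inequality (8) makes this conclusion robust, with no dependence on dimensions or alphabet size. Suppose that $\mathcal E\succeq_\infty\mathcal E'$ and $\operatorname{Tr}[\phi^x\tau^x]\ge1-\epsilon$ for all $x$. Then $\phi$ or $\bar\phi$ can be extracted from $\mathcal E$ with average fidelity at least $(1-\epsilon)^2$.

**Remark 2.** Let $\mathcal L$ be a trace-preserving map all of whose tensor powers are positive. Choose states $\sigma^x$ spanning $\mathsf L(R)$, and put $\tau^x=\mathcal L(\sigma^x)$. Then (i) holds, while (ii) says that $\mathcal L$ or $T\circ\mathcal L$ is completely positive. Whether this is always so is the problem posed in Ref. [8], which to our knowledge is still open (see Ref. [20]). Any proof of (i) $\Rightarrow$ (ii) for all mixed outputs would solve it.

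There is nevertheless a class of mixed, noncommuting outputs for which the answer is exact. Say that a channel has *real outputs* if all its output states are real matrices in some fixed basis. For qubits, this means that their Bloch vectors lie in a plane through the origin. Every classical channel has real outputs, and so does every pair of qubit states. The next result does not need the input to be classical.

**Theorem 3.** *Let $\mathcal N'$ have real qubit outputs. If $\mathcal N\succeq_\infty\mathcal N'$, then $\mathcal N'=\mathcal L\circ\mathcal N$ for a positive trace-preserving map $\mathcal L$. If $\mathcal N$ also has real outputs, of any dimension, then $\mathcal N\succeq_\infty\mathcal N'$ if and only if $\mathcal N$ is degradable into $\mathcal N'$.*

*Proof.* Assume $\mathcal N\succeq_\infty\mathcal N'$. Choose the basis of $S$ so that the plane is the equatorial one. Every output of $\mathcal N'$ then has equal diagonal entries.

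Fix $Z\in\mathsf L(Q)$, and let $Y>0$ satisfy
$$\|Y^{-1/2}\mathcal N(Z)Y^{-1/2}\|\le1. \tag{9}$$
Put $Z_0=Z$ and $Z_1=Z^\dagger$. For $s\in\{0,1\}^n$, let $\bar s$ be the complementary string. Apply Lemma 1 at block length $n$, with $a_s=|s\rangle$, $b_s=|\bar s\rangle$, $Z_s=Z_{s_1}\otimes\cdots\otimes Z_{s_n}$, and $Y^{\otimes n}$ in place of $Y$. The sum over $s$ factorizes, and we get
$$\big(2\operatorname{Re}\langle0|\mathcal N'(Z)|1\rangle\big)^n\le2(\operatorname{Tr}Y)^n .$$
Hence $2\operatorname{Re}\langle0|\mathcal N'(Z)|1\rangle\le\operatorname{Tr}Y$.

Condition (9) is equivalent to $|0\rangle\langle1|\otimes\mathcal N(Z)+|1\rangle\langle0|\otimes\mathcal N(Z)^\dagger\le\mathbb 1\otimes Y$. Taking the infimum over $Y$ and using (1), we find
$$\operatorname{Re}\langle0|\mathcal N'(Z)|1\rangle\le\max_{\mathcal T}\operatorname{Re}\langle0|(\mathcal T\circ\mathcal N)(Z)|1\rangle\qquad\text{for all }Z .$$
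As $\mathcal T$ runs over channels from $R$ to $S$, the functionals $Z\mapsto\langle0|(\mathcal T\circ\mathcal N)(Z)|1\rangle$ form a compact convex set. By the separation theorem, this set contains $Z\mapsto\langle0|\mathcal N'(Z)|1\rangle$. So a single channel $\mathcal T$ reproduces the off-diagonal entries of all outputs of $\mathcal N'$.

Let $\Theta$ exchange the two diagonal entries of a $2\times2$ matrix and fix the other two. It is the transposition followed by conjugation with a Pauli matrix. The map $\mathcal L=\frac12(\mathcal T+\Theta\circ\mathcal T)$ is positive and trace-preserving, and $\mathcal L\circ\mathcal N=\mathcal N'$.

If $\mathcal N$ has real outputs, then $T\circ\mathcal N=\mathcal N$ in the corresponding basis. We may then replace $\mathcal L$ by $\frac12(\mathcal T+\Theta\circ\mathcal T\circ T)$, which is a channel. The converse was noted after Definition 2. ∎

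### 4.1 The classical case

Let $\mathcal E$ be a classical channel $w(y|x)$. For two arbitrary qubit states, Theorem 3 describes the PBR models completely: each hidden variable $y$ can be assigned a density matrix $\gamma^y$ such that $\tau^x=\sum_yw(y|x)\gamma^y$. For general families in any dimension we have the following.

**Theorem 4.** *Let $w$ be a classical channel and $\mathcal E'=\{\tau^x\}$ any cq-channel, with $w\succeq_\infty\mathcal E'$. Then there are Hermitian operators $G^y$ with $\|G^y\|_2\le1$ such that, for all $x$,*
$$\sum_yw(y|x)G^y=\tau^x,\qquad\sum_yw(y|x)\|G^y-\tau^x\|_2^2\le1-\operatorname{Tr}[(\tau^x)^2]. \tag{10}$$
*In particular, for all $x,x'$,*
$$\|\tau^x-\tau^{x'}\|_2^2\sum_y\min\{w(y|x),w(y|x')\}\le2\big(2-\operatorname{Tr}[(\tau^x)^2]-\operatorname{Tr}[(\tau^{x'})^2]\big). \tag{11}$$

*Proof.* Take $A\cong S$ and $\mathcal D=\mathrm{id}$. Given Hermitian operators $H^x$, put
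$$X=\sum_x(H^x)^T\otimes|x\rangle\langle x|,\qquad C^y=\sum_xw(y|x)H^x .$$
The operator $C$ of Proposition 1 is $\sum_y(C^y)^T\otimes|y\rangle\langle y|$. For every $\eta>0$, it is dominated by $Y=\sum_y(\|C^y\|_2+\eta)|y\rangle\langle y|$. Hence (5) gives
$$\sum_x\operatorname{Tr}[H^x\tau^x]\le\sum_y\|C^y\|_2 .$$
The right-hand side is the support function of the compact convex set of tuples $(\sum_yw(y|x)G^y)_x$, with $G^y$ Hermitian and $\|G^y\|_2\le1$. So $(\tau^x)_x$ belongs to this set.

The mean squared error in (10) equals $\sum_yw(y|x)\|G^y\|_2^2-\|\tau^x\|_2^2$, which gives the stated bound. For (11), multiply
$$\|\tau^x-\tau^{x'}\|_2^2\le2\|G^y-\tau^x\|_2^2+2\|G^y-\tau^{x'}\|_2^2$$
by $\min\{w(y|x),w(y|x')\}$, sum over $y$, and use (10). ∎

For pure states, (11) says that distinct states have disjoint sets of hidden variables, which is the conclusion of PBR.

The bound in (10) is sharp. Let $w$ be an invertible matrix, and let $\tau^x=\sum_yw(y|x)\psi^y$ with each $\psi^y$ pure. Then $w\succeq_\infty\mathcal E'$, the only unbiased choice is $G^y=\psi^y$, and equality holds.

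## 5 Second degradability result: the fully quantum case

A *quantum code* of dimension $d$ and length $n$ is a channel $\mathcal C$ from a $d$-dimensional system to $Q^n$. Its entanglement fidelity over $\mathcal N$ is
$$F(\mathcal C,\mathcal N)=\max_{\mathcal D}\operatorname{Tr}\big[\Phi\,(\mathrm{id}\otimes\mathcal D\circ\mathcal N^{\otimes n}\circ\mathcal C)(\Phi)\big],$$
where $\Phi$ is the maximally entangled state and $\mathcal D$ runs over decoding channels. The value $1/d$ is the best that measuring and preparing can achieve.

**Theorem 5.** *Let $\mathcal N$ and $\mathcal N'$ be any channels with $\mathcal N\succeq_\infty\mathcal N'$. For every $n$ and every state on $AQ^n$, the outputs $\sigma$ of $\mathcal N^{\otimes n}$ and $\tau$ of $\mathcal N'^{\otimes n}$ satisfy*
$$H_{\min}(A|S^n)_\tau<0\quad\Longrightarrow\quad H_{\min}(A|R^n)_\sigma\le H_{\min}(A|S^n)_\tau . \tag{12}$$
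*Consequently, for every quantum code $\mathcal C$ of dimension $d$,*
$$F(\mathcal C,\mathcal N')>1/d\quad\Longrightarrow\quad F(\mathcal C,\mathcal N)\ge F(\mathcal C,\mathcal N').$$

*Proof.* Theorem 1 applies to the pair $\mathcal N^{\otimes n},\mathcal N'^{\otimes n}$. Suppose that $\nu(\tau)>1$. By (2), the maximum in (6) is not attained by $\bar\nu(\sigma)$. Hence $\nu(\sigma)>1$, and the maximum equals $\nu(\sigma)$. This is (12).

For the input $(\mathrm{id}\otimes\mathcal C)(\Phi)$, formula (1) gives $\nu(\sigma)=d\,F(\mathcal C,\mathcal N)$ and $\nu(\tau)=d\,F(\mathcal C,\mathcal N')$. The second claim follows. ∎

**Remark 3.** The strict inequality in the hypothesis of (12) cannot be relaxed. Let $\mathcal E'=\phi$ consist of pure states spanning $\mathsf L(\mathbb C^2)$, and let $\mathcal E=\bar\phi$. Then $\mathcal E\succeq_\infty\mathcal E'$. The only linear map taking $\mathcal E$ to $\mathcal E'$ is the transposition, which is not a channel. For the state used in the proof of Theorem 2, with the uniform prior, we thus have $H_{\min}(A|S)=0<H_{\min}(A|R)$.

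When $\mathcal N'$ has a sufficiently good code, the restriction in (12) can be removed by running that code alongside the given state.

**Corollary 1.** *Suppose that, for every $\epsilon\in(0,1)$, there is a quantum code of some dimension $d\ge2$ with $F(\mathcal C,\mathcal N')\ge d^{-\epsilon}$. Then, for every channel $\mathcal N$, the following are equivalent:*

*(i) $\mathcal N\succeq_\infty\mathcal N'$;*

*(ii) $\mathcal N$ is degradable into $\mathcal N'$.*

*Proof.* Only (i) $\Rightarrow$ (ii) needs proof. We first show that $\nu(\tau)\le\nu(\sigma)$ for every state $\rho$ on $AQ$. By Theorem 5, we may assume that $\nu(\tau)\le1$.

Fix $\epsilon$ and a corresponding code. The outputs of $\rho_0=(\mathrm{id}\otimes\mathcal C)(\Phi)$ satisfy $\nu(\tau_0)\ge d^{1-\epsilon}>1$ and $\nu(\sigma_0)\le d$. Given $m$, let $k\ge1$ be the least integer with $\nu(\tau)^md^{k(1-\epsilon)}>1$. Applying (12) to $\rho^{\otimes m}\otimes\rho_0^{\otimes k}$ gives $\nu(\sigma)^md^k>1$. By the minimality of $k$,
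$$\nu(\sigma)^m>d^{-k}\ge d^{-1}\,\nu(\tau)^{m/(1-\epsilon)} .$$
Take $m$th roots, let $m\to\infty$, and then let $\epsilon\to0$. This yields $\nu(\sigma)\ge\nu(\tau)$.

The last step is the usual separation argument (cf. Ref. [5]). If (ii) fails, there is a Hermitian $X$ on $AQ$, with $A\cong S$, such that
$$\langle X,\mathcal N'\rangle>\max_{\mathcal T}\langle X,\mathcal T\circ\mathcal N\rangle .$$
Adding a multiple of the identity to $X$ adds the same constant to both sides. After rescaling, we may therefore assume that $X$ is a state. By (1), its outputs satisfy $\nu(\tau)>\nu(\sigma)$, a contradiction. ∎

The hypothesis of Corollary 1 holds for every channel of positive quantum capacity. In that case one could also argue from Ref. [2], using a good code to supply the ancilla.

The hypothesis also holds for some channels that admit no good code. For the qubit erasure channel with erasure probability $1/2$, long random codes reach fidelity close to $1/2$ in any fixed dimension (see Ref. [21]). Corollary 1 applies to this channel, although its quantum capacity is zero.

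## 6 Conclusions

Block coding can replace the ancilla of the quantum Blackwell theorem for a large part of the theory. For all finite-dimensional channels, the ordering by classical codes implies the ordering by quantum codes above the classical fidelity threshold. For pure-state cq-channels it is exactly degradability up to transposition, and the PBR theorem is the case in which the better channel is classical. In the settings of Theorem 3 and Corollary 1 it is exactly degradability.

Two questions remain open. The first is whether $\mathcal N\succeq_\infty\mathcal N'$ always implies $\mathcal N'=\mathcal L\circ\mathcal N$ for a trace-preserving map $\mathcal L$ with positive tensor powers. The second is its special case for classical $\mathcal N$: whether the operators $G^y$ of Theorem 4 can always be chosen to be density matrices. We have proved this for pure outputs and for real qubit outputs, but not for general mixed states.

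## Appendix A. Finite block length

Suppose only that $\mathcal E^{\otimes n}\succeq\mathcal E'^{\otimes n}$ for one value of $n$. Using (7) in place of (6) in the proof of Theorem 2 gives
$$\max\{f(\mathcal E,\phi),f(\mathcal E,\bar\phi)\}\ge(4\ell_n)^{-2/n}f(\mathcal E',\phi)^2 .$$
If $\mathcal E'$ has pure outputs, then $\mathcal E'$ or its transpose can be extracted from $\mathcal E$ with average infidelity at most $\frac2n\ln(4\ell_n)$. This bound depends only doubly logarithmically on the dimensions.

No fixed block length gives the exact conclusion of Theorem 2 or Theorem 3. Fix $n$. Let $\tau^0,\tau^1$ be distinct pure qubit states at trace distance $\theta\le2^{-n-1}/n$. Let $w$ be a binary erasure channel for which the probability $\delta$ of at least one erasure in $n$ uses satisfies $0<\delta\le1/2$.

Given a POVM on $n$ qubits, let $r(u|\mathbf x)$ be its outcome distribution on the input $\mathbf x\in\{0,1\}^n$. Put $m(u)=\min_{\mathbf x}r(u|\mathbf x)$. Each $r(\cdot|\mathbf x)$ is within total variation distance $n\theta$ of $r(\cdot|\mathbf 0)$, so
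$$M:=\sum_um(u)\ge1-2^nn\theta\ge\tfrac12\ge\delta .$$
The receiver of $w^{\otimes n}$ can now reproduce $r$ exactly. If an erasure occurs, it samples from $m/M$. Otherwise it knows $\mathbf x$ and samples from the probability distribution $(r(\cdot|\mathbf x)-\delta m/M)/(1-\delta)$. Hence $w^{\otimes n}\succeq\{\tau^x\}^{\otimes n}$.

However, $w$ is degradable neither into $\{\tau^x\}$ nor into its transpose, since the erasure symbol would have to be mapped to two different pure states.

## References

1. D. Blackwell, Equivalent comparisons of experiments, *Ann. Math. Statist.* **24**, 265 (1953).
2. F. Buscemi, Degradable channels, less noisy channels, and quantum statistical morphisms: an equivalence relation, *Probl. Inf. Transm.* **52**, 201 (2016); arXiv:1511.08893.
3. K. Matsumoto, An example of a quantum statistical model which cannot be mapped to a less informative one by any trace preserving positive map, arXiv:1409.5658.
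4. E. Shmaya, Comparison of information structures and completely positive maps, *J. Phys. A* **38**, 9717 (2005).
5. A. Chefles, The quantum Blackwell theorem and minimum error state discrimination, arXiv:0907.0866.
6. F. Buscemi, Comparison of quantum statistical models: equivalent conditions for sufficiency, *Commun. Math. Phys.* **310**, 625 (2012).
7. M. F. Pusey, J. Barrett, and T. Rudolph, On the reality of the quantum state, *Nature Phys.* **8**, 475 (2012).
8. A. Müller-Hermes, D. Reeb, and M. M. Wolf, Positivity of linear maps under tensor powers, *J. Math. Phys.* **57**, 015202 (2016).
9. R. König, R. Renner, and C. Schaffner, The operational meaning of min- and max-entropy, *IEEE Trans. Inf. Theory* **55**, 4337 (2009).
10. S. Watanabe, Private and quantum capacities of more capable and less noisy quantum channels, *Phys. Rev. A* **85**, 012326 (2012).
11. C. Hirche, C. Rouzé, and D. Stilck França, On contraction coefficients, partial orders and approximation of capacities for quantum channels, *Quantum* **6**, 862 (2022).
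12. C. Zhu and X. Wang, Quantum incapacity from observable shadows, arXiv:2607.24693.
13. P. M. Alberti and A. Uhlmann, A problem relating to positive linear maps on matrix algebras, *Rep. Math. Phys.* **18**, 163 (1980).
14. A. Jenčová, Recoverability of quantum channels via hypothesis testing, arXiv:2303.11707.
15. L. van Luijk and H. Wilming, Sufficiency and Petz recovery for positive maps, arXiv:2604.08380.
16. M. Berta, P. J. Coles, and S. Wehner, Entanglement-assisted guessing of complementary measurement outcomes, *Phys. Rev. A* **90**, 062127 (2014).
17. U. Haagerup and G. Pisier, Bounded linear operators between C\*-algebras, *Duke Math. J.* **71**, 889 (1993).
18. G. Aubrun and A. Müller-Hermes, Asymptotic tensor powers of Banach spaces, arXiv:2110.12828.
19. A. Buchholz, Optimal constants in Khintchine type inequalities for fermions, Rademachers and q-Gaussian operators, *Bull. Polish Acad. Sci. Math.* **53**, 315 (2005).
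20. S. Das, S. Bäuml, and K. Horodecki, The composition of any two PPT channels is key breaking, arXiv:2612.02372.
21. C. Morgan and A. Winter, "Pretty strong" converse for the quantum capacity of degradable channels, *IEEE Trans. Inf. Theory* **60**, 317 (2014).
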